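\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\G}{\mathcal G}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Rk}{\mathcal R}
\newcommand{\Ev}{\mathcal E}
\newcommand{\PT}{\mathcal P_{\mathcal T}}
\newcommand{\PS}{\mathcal P_S}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{A Cubic Sample Size Threshold for Gaussian Chain Graph Models with Incoherent Low-Rank Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Zhang and Wang showed that a Gaussian chain graph on a fixed number $p$ of nodes can be recovered exactly from a sparse plus low-rank decomposition of its precision matrix. We determine how fast $p$ may grow with the sample size $n$. We assume that the model is well conditioned, that the undirected edges have bounded degree and constant strength, and that the low-rank part is incoherent with nonzero eigenvalues of constant order. Directed edges then have weights of order at most $1/p$. When they all have this order, uniformly consistent exact recovery is possible if and only if $n/p^3\to\infty$, although the decomposition has only $O(p)$ parameters. The lower bound holds for explicit hub graphs that satisfy all the assumptions of Zhao, Zhang and Wang and have known noise covariance. On the same class, the optimal sample size is of order $p^2\log p$ for finding a list of bounded length that contains the graph, and of order $p\log p$ when the causal ordering is given. Polynomial-time algorithms that know the constants of the class attain all three rates.
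\end{abstract}

\section{Introduction}

Chain graphs describe symmetric dependence by undirected edges and causal relations by directed edges. Under the Andersson--Madigan--Perlman (AMP) interpretation \cite{AMP}, a Gaussian chain graph is a linear structural equation model (SEM) with correlated noise. Its distribution does not determine the graph without further restrictions. One kind of restriction concerns the noise variances, for directed acyclic graphs (DAGs) \cite{PB,GH,CDW} and for chain graphs \cite{WB}.

Zhao, Zhang and Wang \cite{ZZW} introduced a different restriction. They write the precision matrix as $\Omega+L$, where the noise precision $\Omega$ is sparse and the contribution $L$ of the directed edges has low rank, as happens with hub nodes \cite{FZ}. Under conditions adapted from \cite{CSPW}, they recover the exact graph as $n\to\infty$ with $p$ fixed. Fang, Qiao and Wang \cite{FQW} extend the approach to time series. One might expect $n\asymp p$ observations to suffice when $p$ grows. This is so for the same decomposition in latent variable models with bounded degree and an incoherent low-rank part \cite{CPW}.

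The known lower bounds do not decide the matter. Those of Peng and Shen \cite{PS} concern the decomposition itself and involve no directed edges; for example, they show that order $p$ observations are needed to find the inertia of a low-rank part with eigenvalues of constant order. For equal-variance DAGs with smallest edge weight $\beta$, Gao, Tai and Aragam \cite{GTA} prove a lower bound of order $\beta^{-2}\log p$, and Daskalakis, Kandiros and Yao \cite{DKY} raise it to $\beta^{-4}\log p$. The latter is the closest earlier result, and the fourth power of $\beta$ below is the same phenomenon. These two works impose no incoherent low-rank structure, and the bound of \cite{DKY} is in fact false under that structure.

In this paper, we find the minimax sample size for well-conditioned models with bounded undirected degree, undirected edges of constant strength, and an incoherent $L$ with nonzero eigenvalues of constant order. When the directed edges have the largest order these conditions allow, namely $1/p$, the answers are as follows, up to constant factors.
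\begin{center}
\begin{tabular}{lc}
\hline
Task & Sample size\\ \hline
Recover the graph, given the causal ordering & $p\log p$\\
Find a list of bounded length containing the graph & $p^2\log p$\\
Recover the graph & $p^3$\\ \hline
\end{tabular}
\end{center}
On this class, therefore, the exact recovery of \cite{ZZW} can be achieved for $p=o(n^{1/3})$ and no further. The first row shows that small weights alone do not explain the cost. The lower bounds come from a construction that reverses an edge between two hubs while keeping $\rank(L)=3$. The upper bound $p^3$ has no logarithm, because low rank leaves only a bounded number of difficult decisions about the ordering. For a general minimum weight $\beta\le1/p$, we show that the optimal error exponent is of order $p\beta^4$.

Section~\ref{sec:model} defines the model. Section~\ref{sec:method} gives the construction and the algorithm, Section~\ref{sec:theory} states the minimax results, and Section~\ref{sec:concl} discusses their scope. The theorems are proved in the Appendix, using lemmas proved in the Supplement.

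We use the following notation. Let $[p]=\{1,\dots,p\}$, and let $e_i$ be the $i$th standard basis vector. The Euclidean and spectral norms are written $\|\cdot\|$. For a matrix $A$, $\|A\|_F$ is the Frobenius norm, $\|A\|_{\max}$ the largest absolute entry, $\|A\|_\infty$ the largest absolute row sum, and $A^+$ the pseudoinverse. We write $A_{RR}^{-1}$ for the inverse of the submatrix $A_{RR}$, and $[A_{RR}^{-1}]$ for its extension by zeros to a $p\times p$ matrix.

\section{Chain graph model}\label{sec:model}

Consider the linear SEM
\[
x=Bx+\epsilon,\qquad \epsilon\sim N_p(0,\Omega^{-1}).
\]
Its graph $\G$ has an edge $j\to i$ when $B_{ij}\ne0$, and an edge $i-j$ when $i\ne j$ and $\Omega_{ij}\ne0$. The chain components are the connected components of the undirected part. We require a \emph{causal ordering} to exist, that is, an ordering of the components in which every directed edge goes to a strictly later component. Given such an ordering, $R_i$ denotes the union of the components after that of node $i$. The covariance matrix of $x$ is $\Sigma=\Theta^{-1}$, where
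\begin{equation}\label{eq:dec}
\Theta=(I-B)^\top\Omega(I-B)=\Omega+L,\qquad L=B^\top H-H-H^\top,\qquad H=\Omega B.
\end{equation}
Let $\ell_i=Le_i$ and $K=\rank(L)$, and let $P$ be the orthogonal projection onto the range of $L$. For $M\ge1$ and $0<\beta\le1/p$, let $\Q(p,M,\beta)$ be the set of pairs $(\Omega,B)$ satisfying the following assumptions.

\begin{Assumption}\label{as:O}
$\|\Omega\|_\infty$, $\|\Omega^{-1}\|_\infty$ and $\|\Sigma\|$ are at most $M$, and the nonzero entries of $\Omega$ have modulus at least $1/M$.
\end{Assumption}

\begin{Assumption}\label{as:L}
$\|L\|_{\max}\le M/p$, and the nonzero eigenvalues of $L$ have modulus at least $1/M$.
\end{Assumption}

\begin{Assumption}\label{as:B}
The nonzero entries of $B$ have modulus at least $\beta$.
\end{Assumption}

Each row of $\Omega$ then has at most $M^2$ nonzero entries. Since $\|L\|_F\le M$ and $Pe_i=L^+\ell_i$, the eigenvalues of $\Theta$ lie in $[1/M,2M]$ and
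\begin{equation}\label{eq:inc}
K\le M^4,\qquad \|\ell_i\|\le M/\sqrt p,\qquad \|Pe_i\|\le M^2/\sqrt p.
\end{equation}
The last bound is the usual incoherence condition. Conversely, incoherence and nonzero eigenvalues of constant order imply Assumption~\ref{as:L} for some constant $M$. Lemma~\ref{lem:schur} below shows that $\|B\|_{\max}\le2M^4/p$. Thus
\[
\Q(p,M):=\Q\big(p,M,1/(Mp)\big)
\]
is the class in which all directed edges have the largest possible order.

For comparison we recall Assumptions 1--3 of \cite{ZZW}. Let $S$ be the support of $\Omega$, and let $\mathcal S$ be the space of symmetric matrices supported on $S$. The projection $\PS$ sets the entries outside $S$ to zero. Let $\mathcal T$ be the range of the projection $\PT Z=PZ+ZP-PZP$ on symmetric matrices, and let $\sgn(L)$ be $L$ with its eigenvalues replaced by their signs.
\begin{itemize}
\item[(Z1)] $\mathcal S\cap\mathcal T=\{0\}$.
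\item[(Z2)] The nonzero eigenvalues of $L$ are distinct.
\item[(Z3)] For the tuning parameter $\gamma>0$, the matrix $Z\in\Sigma(\mathcal S+\mathcal T)\Sigma$ determined by $\PS Z=\sign(\Omega)$ and $\PT Z=\gamma\sgn(L)$ satisfies
\[
\max\{\|Z-\PS Z\|_{\max},\ \|Z-\PT Z\|/\gamma\}<1.
\]
\end{itemize}
Our upper bounds do not use these conditions. All models in our lower bounds satisfy them.

\section{Proposed method}\label{sec:method}

\subsection{Nearly indistinguishable graphs}

Let $m=\lfloor p/4\rfloor$. Take $h\le m$ hub nodes and three disjoint layers of $m$ nodes each, and leave the other nodes isolated. Let the columns of $U\in\mathbb R^{(p-h)\times3}$ be the indicators of the layers, scaled to unit length. Put
\[
T=\begin{pmatrix}1&0&0\\-1&1&0\\0&-1&1\end{pmatrix},\qquad
Q=(I_3-TT^\top)^{-1}=\begin{pmatrix}0&1&1\\1&0&0\\1&0&-1\end{pmatrix}.
\]
Given the coefficient matrix $\Gamma$ of a DAG on the hubs and $V\in\mathbb R^{3\times h}$, set
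\begin{equation}\label{eq:B}
\Omega=I_p,\qquad B=\begin{pmatrix}\Gamma&0\\ m^{-1/2}UV&U(I_3-T)U^\top\end{pmatrix}.
\end{equation}
Each node in one layer points to each node in the next with weight $1/m$, and hub $k$ points to each node in layer $a$ with weight $V_{ak}/m$. Every column $v_k$ of $V$ will be either zero or of the form
\begin{equation}\label{eq:v}
v(t,s)=\big(1,\ t^2/2-t-s/2,\ t\big)^\top,\qquad -3\le t\le-1,\quad 0\le s\le1.
\end{equation}
The entries of $v(t,s)$ have modulus between $1$ and $8$, and
\begin{equation}\label{eq:form}
v(t,s)^\top Q\,v(t',s')=\tfrac12\{(t-t')^2-s-s'\}.
\end{equation}

\begin{proposition}\label{prop:con}
There are absolute constants $\kappa_0\in(0,1)$, $M_0$ and $C$ such that the following holds for large $p$. Let $h\le\kappa_0m$ and $\beta\le1/p$. Suppose that the columns of $V$ are as above, the nonzero entries of $\Gamma$ have modulus at least $\beta$, and
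\begin{equation}\label{eq:key}
V^\top QV=m(\Gamma+\Gamma^\top-\Gamma^\top\Gamma).
\end{equation}
Then the model \eqref{eq:B} belongs to $\Q(p,M_0,\beta)$, has $\rank(L)=3$, and satisfies (Z1)--(Z3) with $\gamma=2$, the maximum in (Z3) being at most $2/3$. For two such models on the same hubs and layers, the Kullback--Leibler (KL) divergence per observation is at most $C\|V-V'\|_F^2/m$.
\end{proposition}

Reversing an edge of weight $\beta$ between two hubs leaves $\Gamma+\Gamma^\top$ unchanged. When these are the only hubs, \eqref{eq:key} can be restored by changing their parameters $s$ by $m\beta^2$. The KL divergence is then $O(p\beta^4)$, which is $O(p^{-3})$.

\subsection{Learning algorithm}

We describe the algorithm for $\Q(p,M)$, so here $\beta=1/(Mp)$. It uses a small constant $\kappa$ depending on $M$. Split the sample into two halves. Step 1 is run on each half separately. Step 2 uses the first half, and Steps 3 and 4 use the second. If a step is undefined, the output is arbitrary.

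\medskip\noindent\textbf{Step 1 (decomposition).} Let $\wh\Sigma$ be the sample second moment matrix, $\wh\Theta=\wh\Sigma^{-1}$, and $\wh S=\{(i,j):|\wh\Theta_{ij}|>1/(2M)\}$. Let $\Phi$ set to zero the eigenvalues of modulus less than $1/(2M)$ of a symmetric matrix. Starting from $L^{(0)}=0$, compute
\[
L^{(s+1)}=\Phi\big(\wh\Theta+\mathcal P_{\wh S}(L^{(s)}-\wh\Theta)\big),\qquad s=0,\dots,\lceil\log_2n\rceil.
\]
This is the imputation scheme of heteroskedastic PCA \cite{ZCW}. Call the last iterate $\wh L$, and put
\[
\wh\ell_i=\wh Le_i,\qquad \wh\Omega=\mathcal P_{\wh S}(\wh\Theta-\wh L),\qquad
\wh D(i,R)=\wh L_{ii}-\wh L_{iR}\wh\Theta_{RR}^{-1}\wh L_{Ri}.
\]
The statistic $\wh D$ detects children of $i$ outside $R$. It is a bottom-up version, in the manner of \cite{GH,CDW}, of the ordering criterion in \cite{ZZW}.

\medskip\noindent\textbf{Step 2 (a short list).} Return the empty list unless $\rank(\wh L)\le M^4$ and all the vectors $\sqrt p\,\wh\ell_i$ have norm at most $M+1$. Place a cubical grid with cells of diameter $1/(4M^4)$ on the range of $\wh L$, and group the nodes by the cell containing $\sqrt p\,\wh\ell_i$. In each group choose \emph{anchors}: nodes whose vectors $\wh\ell_i$ form a basis of maximal volume for the span of the group's vectors (a barycentric spanner \cite{AK}). By Cramer's rule, $\wh\ell_k=\wh La_k$ for a vector $a_k\in[-1,1]^p$ supported on the anchors of the group of $k$.

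Let $X$ range over the $p\times p$ matrices supported on pairs of anchors, with entries in $(\kappa/p)\mathbb Z\cap[-2M^3/p,2M^3/p]$. For each $X$ form
\[
\wh B(X)=\wh\Omega^{-1}\big(a_j^\top Xa_k\big)_{j,k\in[p]}.
\]
Take undirected edges from $\wh S$, and directed edges from the entries of $\wh B(X)$ of modulus above $\beta/2$. The list $\mathcal L$ consists of the resulting graphs that have a causal ordering. The number of anchors is bounded in terms of $M$, so $|\mathcal L|\le N_0$ for a constant $N_0=N_0(M)$.

\medskip\noindent\textbf{Step 3 (ordering).} All members of $\mathcal L$ have the same chain components. Fix a causal ordering for each $\G'\in\mathcal L$, with associated sets $R_i'$. Consider each pair $(\G',\G'')$ in $\mathcal L$ for which the ordering of $\G'$ is not causal for $\G''$. Some node $i$ then has a child in $\G''$ outside $R_i'$. Choose such a node in the latest possible component of the ordering of $\G'$, and call it the \emph{witness} of the pair. Let $\mathcal W$ be the set of all witnesses, so $|\mathcal W|\le N_0^2$. Select any $\G'\in\mathcal L$ such that
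\[
\wh D(i,R_i')<\beta^2/(2M)\quad\text{for all }i\in\mathcal W.
\]

\medskip\noindent\textbf{Step 4 (directed edges).} Regress each component on all earlier components in the selected ordering, and keep the coefficients of modulus above $\beta/2$. These and $\wh S$ define $\wh\G$.

\medskip
For fixed $M$, the procedure uses a number of arithmetic operations and eigendecompositions that is polynomial in $n$ and $p$.

\section{Minimax theory}\label{sec:theory}

Fix $M\ge M_0$. In this section $p\ge p_0$, the number $n\ge1$ of independent observations is arbitrary, and $c,C,p_0$ are positive constants depending only on $M$. All upper bounds are attained in polynomial time by estimators that know $M$ and $\beta$. Define
\[
\Rk_n=\inf_{\wh\G}\ \sup_{\Q(p,M)}\Pr(\wh\G\ne\G).
\]

\begin{theorem}\label{thm:exact}
We have
\[
\tfrac14\exp(-Cn/p^3)\le\Rk_n\le C\exp(-cn/p^3).
\]
In particular, uniformly consistent exact recovery over $\Q(p,M)$ is possible if and only if $n/p^3\to\infty$.
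\end{theorem}

Next consider two easier tasks over $\Q(p,M)$. Let $\Rk_n^{\rm list}(N)$ be the minimax probability that an estimated list of at most $N$ graphs misses $\G$. Let $\Rk_n^{\rm ord}$ be the minimax probability of $\wh\G\ne\G$ when the estimator is also given the chain components and a causal ordering.

\begin{theorem}\label{thm:easy}
(a) $\Rk_n^{\rm list}(N_0)\le Cp\exp(-cn/p^2)$, whereas for every $N\le\sqrt p$,
\[
\Rk_n^{\rm list}(N)\ge1-\frac{C(1+n/p^2)}{\log p}.
\]
(b) We have
\[
1-\frac{C(1+n/p)}{\log p}\le\Rk_n^{\rm ord}\le Cp\exp(-cn/p).
\]
\end{theorem}

Thus, for $p^2\log p\ll n\ll p^3$, the data reduce the possibilities to a bounded number of graphs but cannot in general decide among them. For weaker edges, let $\Rk_n(\beta)$ be defined as $\Rk_n$ with the class $\Q(p,M,\beta)$.

\begin{theorem}\label{thm:beta}
For every $0<\beta\le1/p$,
\[
\tfrac14\exp(-Cnp\beta^4)\le\Rk_n(\beta)\le Cp\exp(-cnp\beta^4).
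\]
Hence the smallest sample size giving error probability at most $\alpha\le1/p$ is of order $\log(1/\alpha)/(p\beta^4)$.
\end{theorem}

At $\alpha=1/p$ this is smaller by a factor $p$ than the lower bound of \cite{DKY} for general equal-variance DAGs. The last theorem shows that the conditions of \cite{ZZW} give no further gain.

\begin{theorem}\label{thm:sub}
All lower bounds in Theorems~\ref{thm:exact}--\ref{thm:beta} remain valid on the subclass where $\Omega=I_p$, $\rank(L)=3$, $\rank(B)\le5$, and (Z1)--(Z3) hold with $\gamma=2$ and with the maximum in (Z3) at most $2/3$. On this subclass, the lower bounds in Theorems~\ref{thm:exact} and \ref{thm:beta} also hold in each of two other settings: when the Markov equivalence class of $\G$ is given, and when only that class is to be estimated.
\end{theorem}

\section{Conclusion}\label{sec:concl}

Under Assumptions~\ref{as:O}--\ref{as:B}, exact recovery of a chain graph costs at least order $p^3$ observations, and this is sharp when the directed edges have order $1/p$. The cost comes from the causal ordering, and one edge between two hubs is enough to produce it.

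The results rely on a bounded spectrum. They do not cover dense graphs with edge weights of constant order, whose spectrum grows with $p$. We have not optimized the dependence on $M$, and $N_0$ is very large; the greedy procedure in the proof of Theorem~\ref{thm:beta} avoids the list at the price of a factor $\log p$. Whether the penalized likelihood estimator of \cite{ZZW} attains the optimal rate remains open.

\section*{Appendix: Proof of theorems}

Constants $c,C$ may change from line to line and depend only on $M$. In the upper bounds, the constants in error terms of the form $C\kappa$ do not depend on $\kappa$. We first choose $\kappa$ small and then $p_0$ large.

\begin{proof}[\bf Proof of the lower bounds and of Theorem~\ref{thm:sub}]
We apply Proposition~\ref{prop:con} to three families. In each, $B$ has at most three distinct nonzero hub columns and two other distinct nonzero columns, so $\rank(B)\le5$.

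\emph{Exact recovery.} Take hubs $0,1,\dots,r$ with $r\in\{1,2\}$. Put $t_0=-1-\{m(2\beta+r\beta^2)\}^{1/2}$, and define $\beta'\in[\beta,2\beta]$ by $2\beta'+\beta'^2=2\beta+r\beta^2$. With $i$ ranging over $[r]$, consider the two models
\begin{align*}
\Gamma&=\beta\textstyle\sum_ie_ie_0^\top, & v_0&=v(t_0,rm\beta^2), & v_i&=v(-1,0);\\
\Gamma'&=\beta'\textstyle\sum_ie_0e_i^\top, & v_0'&=v(t_0,0), & v_i'&=v(-1,m\beta'^2).
\end{align*}
Since $m\beta\le1/4$, the parameters lie in the ranges \eqref{eq:v}. By \eqref{eq:form}, for $i,j\in[r]$ the $(0,0)$, $(0,i)$ and $(i,j)$ entries of $V^\top QV$ are $-rm\beta^2$, $m\beta$ and $0$. Those of $V'^\top QV'$ are $0$, $m\beta'$ and $-m\beta'^2$. So both models satisfy \eqref{eq:key}.

As $\|V-V'\|_F\le Cm\beta^2$, their KL divergence is at most $Cp\beta^4$. Any test between two laws with divergence $d$ has maximal error at least $e^{-d}/4$ \cite[Theorem 2.2]{Tsy}. This gives the lower bound in Theorem~\ref{thm:beta}, and $\beta=1/(Mp)$ gives that in Theorem~\ref{thm:exact}. For $r=1$ the two DAGs have the same skeleton and v-structures, so they are Markov equivalent. For $r=2$ only the second has the v-structure $1\to0\leftarrow2$, so they are not. This proves the last assertion of Theorem~\ref{thm:sub}.

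\emph{Lists.} Take hubs $0,1,\dots,r$ with $r=\lfloor\kappa_0m\rfloor-1$, and put
\[
s_0=(r-1)/m,\qquad \Delta=\sqrt{2+s_0},\qquad \rho=(1+\Delta/\sqrt m)^{-1}\in[1/2,1].
\]
Model $k\in[r]$ has the edge $k\to0$ with weight $\rho/m$, and the edges $0\to i$ with weight $1/m$ for $i\in[r]\setminus\{k\}$. Its columns are
\[
v_0=v(-1-\Delta,s_0),\qquad v_k=v(-1-\rho/\sqrt m,\ \rho^2/m),\qquad v_i=v(-1,0).
\]
By \eqref{eq:form}, the $(0,0)$, $(k,k)$, $(0,i)$ and $(0,k)$ entries of $V^\top QV$ are $-s_0$, $-\rho^2/m$, $1$ and $1-\rho\Delta/\sqrt m=\rho$. The remaining entries vanish, up to symmetry. So \eqref{eq:key} holds. Two of these models differ in two columns of $V$, each by $O(m^{-1/2})$. Their KL divergence is therefore at most $d=C/p^2$.

Draw $k$ uniformly from $[r]$. The mutual information between $k$ and the sample is at most $nd$. If $k$ were independent of the sample, a list of length $N$ would contain the $k$th graph with probability at most $N/r$. The data processing inequality therefore gives Fano's bound
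\begin{equation}\label{eq:fano}
\Pr(\text{the list contains }\G)\le\frac{nd+\log2}{\log(r/N)}.
\end{equation}
Since $r\ge cp$, the lower bound in Theorem~\ref{thm:easy}(a) follows.

\emph{Known ordering.} Take hubs $1,\dots,r$ with the same $r$, and $\Gamma=0$. In model $k$, let $v_k=v(-1,0)$ and let the other columns vanish. Then \eqref{eq:key} holds. The graphs are distinct and share a causal ordering, and the divergences are at most $C/p$. Apply \eqref{eq:fano} with $N=1$.
\end{proof}

For the upper bounds, put $G=\Theta(\Sigma-\wh\Sigma)\Theta$ and $\xi_i=\|PGe_i\|$. For $n^{-1/2}\le\delta\le p^{-1/2}$ and a large constant $C_0\ge1$, define
\[
\Ev_0=\{\|\wh\Sigma-\Sigma\|\le\eta\},\quad \eta=C_0\sqrt p\,\delta,\qquad \Ev_i=\{\xi_i\le\delta\}\quad(i\in[p]).
\]
Then
\begin{equation}\label{eq:prob}
\Pr(\Ev_i^c)\le C\exp(-cn\delta^2),\qquad i=0,1,\dots,p.
\end{equation}
Indeed, $\|\wh\Sigma-\Sigma\|\le C\{\sqrt{(p+u)/n}+(p+u)/n\}$ with probability at least $1-2e^{-u}$ \cite[Theorem 4.6.1]{Ver}, and we take $u=np\delta^2\ge p$. For $i\ge1$, each of the $K$ coordinates of $PGe_i$ in an orthonormal basis of the range of $P$ is an average of centered products of two Gaussian variables with bounded variances. Bernstein's inequality applies to each. In the proofs below the claimed bound is trivial when $n\delta^2$ is bounded by a constant, so we may assume that $n\delta^2\ge1$ for each half of the sample.

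\begin{proof}[\bf Proof of the upper bound in Theorem~\ref{thm:beta}]
Run Step 1 on the whole sample. Take $\delta=\kappa\sqrt p\,\beta^2$, so that $\eta=C_0\kappa p\beta^2\le C_0\kappa\beta$. By Lemma~\ref{lem:est}, $\wh S=S$ on $\Ev_0$, and
\begin{equation}\label{eq:gap}
\max_R|\wh D(i,R)-D(i,R)|\le C\kappa\beta^2<\beta^2/(2M)\qquad\text{on }\Ev_0\cap\Ev_i.
\end{equation}
Start with $R=\emptyset$. Repeatedly add to $R$ a new component all of whose nodes satisfy $\wh D(i,R)<\beta^2/(2M)$. On $\bigcap_{i=0}^p\Ev_i$, Lemma~\ref{lem:schur}(a) and induction show that a component qualifies exactly when all its children lie in $R$. The procedure therefore lists the components in the reverse of a causal ordering.

In any causal ordering, if $A$ is the union of the components before a component $\tau$, then $B_{\tau A}=\Sigma_{\tau A}\Sigma_{AA}^{-1}$. On $\Ev_0$ the sample version has error at most $C\eta<\beta/2$, simultaneously for all such $\tau$ and $A$. So Step 4 is correct on $\Ev_0$ for every causal ordering. A union bound in \eqref{eq:prob} completes the proof.
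\end{proof}

\begin{proof}[\bf Proof of the upper bound in Theorem~\ref{thm:easy}(a)]
Run Steps 1 and 2 on the whole sample. Take $\delta=\kappa/p$ and work on $\bigcap_{i=0}^p\Ev_i$, which has the required probability. Lemma~\ref{lem:est} gives $\wh S=S$, $\rank(\wh L)=K$, and
\begin{equation}\label{eq:col}
\max_i\|\wh\ell_i-\ell_i\|\le C\kappa/p,\qquad \|\wh\Omega^{-1}-\Omega^{-1}\|_\infty\le C\kappa.
\end{equation}
If $j$ and $k$ are in the same group, then
\[
\|\ell_j-\ell_k\|\le\frac1{4M^4\sqrt p}+\frac{C\kappa}p<\frac{\beta\sqrt p}{2M^3},
\]
so $H_{jk}=H_{kj}=0$ by Lemma~\ref{lem:schur}(c).

The vector $z_k=e_k-a_k$ is supported on one group, with $\wh Lz_k=0$ and $\|z_k\|_1\le K+1$. By \eqref{eq:col}, $\|Lz_k\|\le C\kappa/p$. Lemma~\ref{lem:rigid} then gives $\|Hz_k\|+\|H^\top z_k\|\le C\kappa/p$. Hence, for all $j,k\in[p]$,
\[
|H_{jk}-a_j^\top Ha_k|=|z_j^\top He_k+a_j^\top Hz_k|\le C\kappa/p.
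\]
The quantity $a_j^\top Ha_k$ involves only entries of $H$ on pairs of anchors. Round these entries toward zero to the grid $(\kappa/p)\mathbb Z$. By Lemma~\ref{lem:schur}(b), the result is one of the matrices $X$ in Step 2, and $|H_{jk}-a_j^\top Xa_k|\le C\kappa/p$. Since $B=\Omega^{-1}H$, \eqref{eq:col} yields $\|\wh B(X)-B\|_{\max}\le C\kappa/p<\beta/2$. Thus $\G\in\mathcal L$.
\end{proof}

\begin{proof}[\bf Proof of the upper bound in Theorem~\ref{thm:exact}]
We may assume $n\ge p^3$, so that $n/p^2\ge(p+n/p^3)/2$. By Theorem~\ref{thm:easy}(a), the list from the first half misses $\G$ with probability at most $Cp\exp(-cn/p^2)$. After adjusting constants, this is at most $C\exp(-cn/p^3)$.

Condition on a first half for which $\G\in\mathcal L$. The set $\mathcal W$ is now fixed. For the second half take $\delta=\kappa\sqrt p\,\beta^2=\kappa M^{-2}p^{-3/2}$. By \eqref{eq:prob}, the event $\Ev_0\cap\bigcap_{i\in\mathcal W}\Ev_i$ fails with probability at most $C(N_0^2+1)\exp(-cn/p^3)$. We work on this event.

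The true graph passes the test in Step 3, by Lemma~\ref{lem:schur}(a) and \eqref{eq:gap}. Suppose that the ordering of $\G'$ is not causal for $\G$, and let $i$ be the witness of $(\G',\G)$. As $i$ was chosen in the latest possible component, every $j\in R_i'$ has all its true children in $R_j'\subset R_i'$. So $R_i'$ is terminal in $\G$, in the sense of Lemma~\ref{lem:schur}, while $i$ has a child outside it. Therefore $D(i,R_i')\ge\beta^2/M$, and $\G'$ fails the test by \eqref{eq:gap}. Step 3 thus returns a causal ordering of $\G$. Step 4 is correct on $\Ev_0$, as shown in the proof of Theorem~\ref{thm:beta}.
\end{proof}

\begin{proof}[\bf Proof of the upper bound in Theorem~\ref{thm:easy}(b)]
Use two halves of size $n_1=\lfloor n/2\rfloor$ and take $\delta=\kappa/\sqrt p$, so that $n_1\ge p/\kappa^2\ge2p$. Run Step 1 on the first half, and condition on a first half in $\Ev_0$, where $\eta=C_0\kappa$. Matrices of equal rank satisfy $\|A^+-A'^+\|\le3\|A^+\|\|A'^+\|\|A-A'\|$ \cite{Wed}, and $\|\wh L^+\|\le2M$. Put $\wh P=\wh L\wh L^+$ and $\wh J_R=\wh L^+-[\wh\Theta_{RR}^{-1}]$. With $J_R$ as in \eqref{eq:J}, Lemma~\ref{lem:est} gives $\wh S=S$, $\rank(\wh P)=K$ and
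\[
\|\wh P-P\|+\max_R\|\wh J_R-J_R\|+\|\wh\Omega^{-1}-\Omega^{-1}\|_\infty\le C\kappa.
\]

From the second half form $\wt\Theta=\nu(\sum_tx_tx_t^\top)^{-1}$, where $\nu=n_1-p+2\ge n_1/2$. If $O$ is a fixed $p\times2$ matrix with orthonormal columns, then $\nu(O^\top\wt\Theta O)^{-1}$ is Wishart with $\nu$ degrees of freedom and scale $(O^\top\Theta O)^{-1}$ \cite[Theorem 3.2.11]{Mui}. Concentration of this $2\times2$ matrix gives
\begin{equation}\label{eq:wish}
\Pr\{|u^\top(\wt\Theta-\Theta)w|>\delta\}\le C\exp(-cn\delta^2)
\end{equation}
for fixed orthogonal vectors $u,w$ of norm at most one.

Let $\Pi_i$ set to zero the coordinates $j$ with $(i,j)\in\wh S$, including $j=i$, and put $\wt\ell_i=\wh P\,\Pi_i\wt\Theta e_i$. Since $\Pi_i\Theta e_i=\Pi_i\ell_i$,
\[
\wt\ell_i-\ell_i=\wh P\,\Pi_i(\wt\Theta-\Theta)e_i-\wh P(I-\Pi_i)\ell_i+(\wh P-P)\ell_i.
\]
The last two terms have norms at most $C/p$ and $C\kappa/\sqrt p$. For the first, apply \eqref{eq:wish} with $w=e_i$ and $u=\Pi_i\wh u$, where $\wh u$ runs over an orthonormal basis of the range of $\wh P$. With probability at least $1-Cp\exp(-cn/p)$, we obtain $\max_i\|\wt\ell_i-\ell_i\|\le C\kappa/\sqrt p$.

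Using the given ordering, set $\wt H_{ij}=-\wt\ell_i^\top\wh J_{R_i}\wt\ell_j$ for $j\notin R_i$, and $\wt H_{ij}=0$ otherwise. Lemma~\ref{lem:schur}(b) gives $\|\wh\Omega^{-1}\wt H-B\|_{\max}\le C\kappa/p<\beta/2$. Thresholding at $\beta/2$ recovers the directed edges.
\end{proof}

\section*{Supplement: Auxiliary lemmas}

Throughout, $(\Omega,B)\in\Q(p,M,\beta)$. For $R\subset[p]$ put
\begin{equation}\label{eq:J}
J_R=L^+-[\Theta_{RR}^{-1}],\qquad D(i,R)=\ell_i^\top J_R\ell_i=L_{ii}-L_{iR}\Theta_{RR}^{-1}L_{Ri}.
\end{equation}
Note that $\|J_R\|\le2M$. Call $R$ \emph{terminal} if it is a union of chain components and contains all children of its nodes.

\begin{lemma}\label{lem:schur}
(a) Let $R$ be terminal and $i\notin R$. Then $D(i,R)=0$ if all children of $i$ lie in $R$, and $D(i,R)\ge\beta^2/M$ otherwise.

(b) For any causal ordering, $H_{ij}=-\ell_i^\top J_{R_i}\ell_j$ if $j\notin R_i$, and $H_{ij}=0$ if $j\in R_i$. Consequently $\|H\|_{\max}\le2M^3/p$ and $\|B\|_{\max}\le2M^4/p$.

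(c) If $\|\ell_j-\ell_k\|<\beta\sqrt p/(2M^3)$, then $H_{kj}=0$.
\end{lemma}

\begin{proof}
Since $\Omega$ is block diagonal, $H_{ij}=0$ unless the component of $j$ strictly precedes that of $i$. Let $R$ be terminal and $A=[p]\setminus R$. Then $x_A=B_{AA}x_A+\epsilon_A$, so $x_A$ has precision $(I-B_{AA})^\top\Omega_{AA}(I-B_{AA})$. This precision also equals the Schur complement $\Omega_{AA}+L_{AA}-L_{AR}\Theta_{RR}^{-1}L_{RA}$. Hence
\begin{equation}\label{eq:schur}
\ell_i^\top J_R\ell_j=B_{Ai}^\top\Omega_{AA}B_{Aj}-H_{ij}-H_{ji},\qquad i,j\in A.
\end{equation}
Taking $j=i$ proves (a), because $\Omega\succeq I/M$. For $R=R_i$ we have $B_{Ai}=0$ and $H_{ji}=0$ for $j\in A$, which gives the formula in (b). The bounds follow from \eqref{eq:inc} and $B=\Omega^{-1}H$.

For (c) we may assume $j\notin R_k$. Let $\tau$ be the component of $k$ and let $i\in\tau$. By (b), $B_{il}=u_i^\top\ell_l$ for all $l\notin R_k$, where
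\[
u_i=-\sum_{s\in\tau}(\Omega^{-1})_{is}J_{R_k}\ell_s,\qquad \|u_i\|\le2M^3/\sqrt p.
\]
Since $B_{ik}=0$, we get $|B_{ij}|=|u_i^\top(\ell_j-\ell_k)|<\beta$. Assumption~\ref{as:B} forces $B_{ij}=0$. Thus $H_{kj}=\sum_{i\in\tau}\Omega_{ki}B_{ij}=0$.
\end{proof}

\begin{lemma}\label{lem:rigid}
If $z$ is supported on a set $A$ with $H_{AA}=0$, then $\|Hz\|+\|H^\top z\|\le C\|Lz\|$.
\end{lemma}

\begin{proof}
Since $z^\top Hz=0$, \eqref{eq:dec} gives
\[
\|Bz\|^2/M\le(Bz)^\top\Omega Bz=z^\top Lz=(Lz)^\top L^+Lz\le M\|Lz\|^2.
\]
Hence $\|Hz\|\le M^2\|Lz\|$. Also $H^\top z=B^\top Hz-Hz-Lz$, and $\|B\|\le2M^4$ by Lemma~\ref{lem:schur}(b).
\end{proof}

\begin{lemma}\label{lem:est}
There is $\eta_0>0$ depending only on $M$ such that the following holds for $p\ge p_0$. If $\|\wh\Sigma-\Sigma\|\le\eta$ and $1/n\le\eta\le\eta_0$, then Step 1 gives $\wh S=S$, $\rank(\wh L)=K$, and for all $i$,
\begin{align}
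\|\wh\Theta-\Theta\|+\|\wh L-L\|+\|\wh\Omega-\Omega\|_\infty&\le C\eta,\label{eq:e1}\\
\|\wh\ell_i-\ell_i\|&\le C(\xi_i+\eta/\sqrt p+\eta^2),\label{eq:e2}\\
\max_R|\wh D(i,R)-D(i,R)|&\le C(\xi_i/\sqrt p+\eta/p+\eta^2).\label{eq:e3}
\end{align}
\end{lemma}

\begin{proof}
We first show that, for symmetric $Z$ with $\|Z\|\le1/(4M)$, the matrix $\Phi(L+Z)$ has rank $K$ and
\begin{equation}\label{eq:pert}
\|\Phi(L+Z)-L-\PT Z\|\le C\|Z\|^2.
\end{equation}
By Weyl's inequality $\Phi$ retains exactly $K$ eigenvalues, and the others have modulus at most $\|Z\|$. Let $P'$ project onto the retained eigenspace. The identity
\[
(I-P')P=(I-P')(L+Z)L^+-(I-P')ZL^+
\]
and the equality of ranks give $\|P'-P\|=\|(I-P')P\|\le2M\|Z\|$. The discarded part of $L+Z$ equals
\[
(P-P')L(P-P')+(I-P')Z(I-P')=(I-P)Z(I-P)+O(\|Z\|^2),
\]
which proves \eqref{eq:pert}.

Let $E=\wh\Theta-\Theta$. Expanding the inverse gives $\|E\|\le C_1\eta$ and $\|E-G\|\le C\eta^2$. Then $\|\wh\Theta-\Omega\|_{\max}\le M/p+C_1\eta<1/(2M)$, so $\wh S=S$. The iteration becomes
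\[
L^{(s+1)}=\Phi(L+E+Y_s),\qquad Y_s=\PS(L^{(s)}-L-E).
\]
Put $\alpha_s=\|L^{(s)}-L\|_{\max}+C_1\eta$. Each row of $Y_s$ has at most $M^2$ nonzero entries, all bounded by $\alpha_s$. With \eqref{eq:inc}, this gives $\|E+Y_s\|\le C\alpha_s$ and $\|\PT Y_s\|_{\max}\le C\alpha_s/p$. Also $\|\PT E\|\le2C_1\eta$. As long as $\alpha_s$ is below a small constant, \eqref{eq:pert} yields
\[
\alpha_{s+1}\le3C_1\eta+C\alpha_s/p+C\alpha_s^2\le3C_1\eta+\alpha_s/2.
\]
By induction $\alpha_s\le6C_1\eta+2^{-s}M/p$, which does stay below that constant. At $s=\lceil\log_2n\rceil$ we have $\alpha_s\le C\eta$. The last iteration gives $\rank(\wh L)=K$ and
\begin{equation}\label{eq:exp}
\wh L-L=\PT G+F_1+F_2,\qquad \|F_1\|_{\max}\le C\eta/p,\quad \|F_2\|\le C\eta^2.
\end{equation}

Since $\wh\Omega-\Omega=\PS(E-\wh L+L)$, this proves \eqref{eq:e1}. The identity $(\PT G)e_i=PGe_i+(I-P)GPe_i$ and \eqref{eq:inc} prove \eqref{eq:e2}. Next,
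\[
(\PT G)_{ii}=2(Pe_i)^\top PGe_i-(Pe_i)^\top GPe_i,
\]
so $|\wh L_{ii}-L_{ii}|$ is bounded by the right side of \eqref{eq:e3}. Finally, $\|\wh\Theta_{RR}^{-1}-\Theta_{RR}^{-1}\|\le C\eta$ for all $R$. The quadratic terms of $\wh D$ and $D$ thus differ by at most
\[
C\big(\eta\|\ell_i\|^2+\|\ell_i\|\,\|\wh\ell_i-\ell_i\|+\|\wh\ell_i-\ell_i\|^2\big).
\]
Use \eqref{eq:e2} for the middle term and \eqref{eq:e1} for the last to obtain \eqref{eq:e3}.
\end{proof}

\section*{Supplement: Proof of Proposition~\ref{prop:con}}

\begin{proof}
All constants here are absolute. Put
\[
\Lambda=T^\top T-I_3=\begin{pmatrix}1&-1&0\\-1&1&-1\\0&-1&0\end{pmatrix},\qquad
W=\begin{pmatrix}-m^{-1/2}V^\top T\\ U\Lambda\end{pmatrix}.
\]
The characteristic polynomial $\lambda^3-2\lambda^2-\lambda+1$ of $\Lambda$ has one root in each of $(-0.81,-0.80)$, $(0.55,0.56)$ and $(2.24,2.25)$. Direct multiplication in \eqref{eq:B} gives
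\[
L=\begin{pmatrix}\Gamma^\top\Gamma-\Gamma-\Gamma^\top+V^\top V/m&-m^{-1/2}V^\top TU^\top\\
-m^{-1/2}UT^\top V&U\Lambda U^\top\end{pmatrix}.
\]
By Woodbury's identity, $Q=I_3-T\Lambda^{-1}T^\top$. So \eqref{eq:key} says that the upper left block equals $V^\top T\Lambda^{-1}T^\top V/m$, that is,
\begin{equation}\label{eq:fac}
L=W\Lambda^{-1}W^\top.
\end{equation}

Each row of $W$ has norm at most $C/\sqrt m$, so $\|L\|_{\max}\le C/p$. The hub rows form a matrix of norm at most $C\sqrt{\kappa_0}$. For small $\kappa_0$, the matrix $L$ is therefore within $0.1$ in spectral norm of the block diagonal matrix with blocks $0$ and $U\Lambda U^\top$. By \eqref{eq:fac} and Weyl's inequality, $L$ has exactly three nonzero eigenvalues. They are distinct, have modulus at least $0.45$, and exceed $-0.91$. This proves (Z2), and Assumptions~\ref{as:O} and \ref{as:L} with an absolute $M_0$. Assumption~\ref{as:B} holds because all edge weights outside $\Gamma$ have modulus at least $1/m$.

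For (Z1) and (Z3), let $P^\perp=I-P$, and note that $\mathcal S$ is the space of diagonal matrices. Let $\Psi$ map $d\in\mathbb R^p$ to the diagonal of $P^\perp\Diag(d)P^\perp$. Its matrix has entries $(P^\perp_{ij})^2$, so $\|\Psi-I\|_\infty\le C/p$ by \eqref{eq:inc}, and $\Psi$ is invertible. If $\Diag(d)\in\mathcal T$, then $\Psi d=0$ and so $d=0$. This is (Z1).

Since $\Sigma=(I+L)^{-1}$, we have $\Sigma P^\perp=P^\perp$. The matrix $Z$ in (Z3) with $\gamma=2$ therefore has the form
\[
Z=2\sgn(L)+P^\perp\Diag(d)P^\perp.
\]
By \eqref{eq:inc}, $\|\sgn(L)\|_{\max}\le C/p$. The diagonal of $Z$ consists of ones, so $\max_i|d_i|\le1+C/p$. It follows that the off-diagonal entries of $Z$ are $O(1/p)$, and that $\|Z-\PT Z\|/2\le1/2+C/p$. This proves (Z3) with the stated margin. (The proofs in \cite{ZZW} use $\sign(\Omega)$ with its diagonal set to zero. In that version $d=O(1/p)$, and the same bound holds.)

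Finally, the sum of the two KL divergences between two such models is
\[
\tfrac12\,{\rm tr}\{(\Theta-\Theta')(\Sigma'-\Sigma)\}\le\tfrac12\|\Sigma\|\|\Sigma'\|\|L-L'\|_F^2.
\]
By \eqref{eq:fac}, $\|L-L'\|_F\le C\|W-W'\|_F\le C\|V-V'\|_F/\sqrt m$.
\end{proof}

\end{document}
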